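# A Short Proof of the Hellinger Approximation for the Generalized Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity search among probability distributions calls for hash functions that respect information-theoretic distances. Chen, Esfandiari, Fu and Mirrokni obtained such functions for the *generalized Jensen-Shannon divergence* by bounding it on both sides by multiples of the squared Hellinger distance. In this paper, we give a short, self-contained proof of their approximation theorem, with the same constants and for every weight. First, we write both divergences as averages of functions of a posterior probability. Next, we compute one second derivative, which shows that the difference between the two sides of either bound is concave, then convex, then concave. Each bound then follows from one tangent line and one chord argument.

## 1 Introduction

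Documents, images and user histories are often stored as histograms, and retrieving similar items then amounts to finding nearby probability distributions. *Locality-sensitive hashing* (LSH) [9] speeds up this search whenever the distance admits a suitable hash family. The Hellinger distance admits one, since it is a Euclidean distance between square roots.

Chen et al. [4] transferred this family to the generalized Jensen-Shannon (GJS) divergence. The main ingredient is their Theorem 1, which places the ratio of the GJS divergence to the squared Hellinger distance between two explicit functions $L(\lambda)$ and $U(\lambda)$ of the weight $\lambda$. Their proof differentiates a quotient and determines the sign of the derivative through a chain of auxiliary functions. It treats three ranges of the likelihood ratio, and it needs a second analysis for $\lambda=1/2$.

The upper bound has an older history. With $\mu=1-\lambda$, it is the sum over the sample space of the inequalities

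$$
\lambda a^2\ln a^2+\mu b^2\ln b^2-(\lambda a^2+\mu b^2)\ln(\lambda a^2+\mu b^2)\le \lambda\mu\,\frac{\ln\mu-\ln\lambda}{\mu-\lambda}\,(a-b)^2 .
$$

This is the sharp logarithmic Sobolev inequality on two points, due to Higuchi and Yoshida [8] and to Diaconis and Saloff-Coste [7]. The shortest proofs known to us are Bobkov's, presented in [13, 1], and the one in Chen, Liu and Saloff-Coste [3]. The former passes to the variational formula for entropy and solves the resulting optimization problem. The latter solves the Euler-Lagrange equations of an extremizer. Both address the upper bound only. (We describe these proofs from memory, and nothing below relies on them.)

**Our Contributions.** We prove the full approximation theorem of [4] from elementary calculus, using neither the lemmas of [4] nor a logarithmic Sobolev inequality. The theorem is not new, and our contribution is the proof.

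The argument solves no optimization problem, differentiates no quotient, and has no separate case for $\lambda=1/2$. Its only sign analysis compares $\sqrt{s(1-s)}$ with a constant, and this one comparison yields both bounds. It also explains the constants: $L(\lambda)$ is the largest constant that works at the two endpoints of an interval, and $U(\lambda)$ is the constant that makes the two endpoint values equal. The whole proof occupies Appendices A and B.

### 1.1 Other Related Work

The case $\lambda=1/2$ was known before [4]; see Sason and Verdú [14]. Cheng, Hirche and Rouzé [5] bounded the GJS divergence by Hellinger divergences through a pointwise comparison of second derivatives. We also compare second derivatives, but we allow their difference to change sign, which is necessary for the sharp constants.

Contact at the two points $\lambda$ and $1-\lambda$ is familiar from the Kearns-Saul inequality [10] and from the refinement of Pinsker's inequality by Ordentlich and Weinberger [12], where binary relative entropy is compared with a quadratic. Our use of symmetry follows that idea. Binary entropy is also known to be a convex function of $\sqrt{s(1-s)}$; see Wootters [15] and Chang [2, Lemma 3]. Our upper bound can be read as a tangent line inequality for that function, although we do not use its convexity.

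## 2 Preliminaries

### 2.1 Locality-Sensitive Hashing

**Definition 1** ([9]). A random function $h$ is *$(r_1,r_2,p_1,p_2)$-sensitive* for a distance $D$ if $\Pr[h(x)=h(y)]\ge p_1$ whenever $D(x,y)\le r_1$, and $\Pr[h(x)=h(y)]\le p_2$ whenever $D(x,y)>r_2$.

We recall the Euclidean family of Datar et al. [6], which is needed only for Theorem 2. Fix $r>0$, draw a standard Gaussian vector $\mathbf a$ and an independent uniform $b\in[0,r]$, and set $g(\mathbf v)=\lfloor(\mathbf a\cdot\mathbf v+b)/r\rfloor$. Two vectors at distance $u>0$ collide with probability

$$
p(u)=\int_0^r \frac1u\,f_2(t/u)\,(1-t/r)\,dt ,
$$

where $f_2$ is the density of the absolute value of a standard Gaussian. The function $p$ is strictly decreasing.

### 2.2 Generalized Jensen-Shannon Divergence and Hellinger Distance

Throughout, $\lambda\in(0,1)$, $\mu=1-\lambda$ and $0\ln 0=0$. Let $P$ and $Q$ be distributions on a finite set $\Omega$, and let $M=\lambda P+\mu Q$. The *GJS divergence* [11] and the *squared Hellinger distance* are

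$$
D^\lambda_{\mathrm{GJS}}(P\parallel Q)=\sum_{i:\,M(i)>0}\left[\lambda P(i)\ln\frac{P(i)}{M(i)}+\mu Q(i)\ln\frac{Q(i)}{M(i)}\right],
$$

$$
H^2(P,Q)=\frac12\sum_{i\in\Omega}\left(\sqrt{P(i)}-\sqrt{Q(i)}\right)^2 .
$$

With $\eta(x)=-x\ln x$, the approximation constants are

$$
L(\lambda)=2\min\{\eta(\lambda),\eta(\mu)\},\qquad U(\lambda)=\frac{2\lambda\mu}{\mu-\lambda}\ln\frac{\mu}{\lambda},
$$

where $U(1/2)=1$ by continuity. We write $L$ and $U$ when the weight is fixed.

## 3 Hellinger Approximation of the GJS Divergence

### 3.1 Two-Sided Bound

Theorem 1 below is Theorem 1 of [4].

**Theorem 1** (Proof in Appendix B). *For all $\lambda\in(0,1)$ and all distributions $P,Q$ on a finite set,*

$$
L(\lambda)H^2(P,Q)\le D^\lambda_{\mathrm{GJS}}(P\parallel Q)\le U(\lambda)H^2(P,Q)\le H^2(P,Q).
$$

Suppose that a sample is drawn from $P$ with probability $\lambda$ and from $Q$ otherwise. Let $s$ be the posterior probability, given the sample, that it came from $P$. The GJS divergence and the squared Hellinger distance are, respectively, the expectations of

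$$
K(s)=s\ln\frac s\lambda+(1-s)\ln\frac{1-s}{\mu}
\qquad\text{and}\qquad
G(s)=\frac12\left(\sqrt{\frac s\lambda}-\sqrt{\frac{1-s}{\mu}}\right)^2 .
$$

It therefore suffices to compare these two functions on the unit interval.

**Lemma 1** (Proof in Appendix A). *We have $U\le1$, and $L\,G(s)\le K(s)\le U\,G(s)$ for every $s\in[0,1]$.*

**Discussion.** For every $c>0$, the graph of $K-cG$ touches the horizontal axis at $s=\lambda$. It consists of a convex middle piece between two concave outer pieces. For $c=L$, the point of contact lies on the convex piece, which keeps that piece above the axis. For $c=U$, it lies on a concave piece, which keeps that piece and its mirror image below the axis. In both cases the remaining pieces are controlled by their endpoints.

### 3.2 Tightness and Hashing

The same computation shows that neither constant can be improved.

**Proposition 1** (Proof in Appendix C). *If $|\Omega|\ge2$, the infimum and supremum of $D^\lambda_{\mathrm{GJS}}(P\parallel Q)/H^2(P,Q)$ over $P\ne Q$ are $L(\lambda)$ and $U(\lambda)$, respectively.*

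We also recover the hashing guarantee of [4, Theorem 2], with the scaling of the input made explicit.

**Theorem 2** (Proof in Appendix D). *Let $R>0$, $\gamma>1$ and $R_1=\sqrt{2R/L}$. The random function $h(P)=g(\sqrt P/R_1)$ is $\bigl(R,\gamma^2\frac ULR,p(1),p(\gamma)\bigr)$-sensitive for $D^\lambda_{\mathrm{GJS}}$.*

## 4 Conclusion

In this paper, we derived both sharp Hellinger bounds for the GJS divergence from the sign of one second derivative. In the posterior variable, the difference between the two sides is a symmetric function plus an affine one, and the affine part determines both constants. The upper half of the argument is also a short proof of the sharp two-point logarithmic Sobolev inequality.

## Appendix A: Proof of Lemma 1

Replacing $(\lambda,s)$ by $(\mu,1-s)$ changes none of $K,G,L,U$, so we assume $\lambda\le1/2$.

First, we order the constants. Since $\ln x\le x-1$, we have $L\le2\mu\ln(1/\mu)\le2\lambda\le4\lambda\mu$. Put $z=\frac12\ln(\mu/\lambda)\ge0$. Then $\mu-\lambda=\tanh z$ and $4\lambda\mu=1/\cosh^2z$, so

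$$
U=4\lambda\mu\,\frac{z}{\tanh z}=\frac{2z}{\sinh 2z},
$$

where both quotients are read as $1$ at $z=0$. As $\tanh x\le x\le\sinh x$ for $x\ge0$, we obtain

$$
L\le4\lambda\mu\le U\le1. \tag{1}
$$

Next, for $c>0$ let $F_c=K-cG$. This function is continuous on $[0,1]$ and smooth on $(0,1)$. We have $K(\lambda)=0$ and $K'(s)=\ln\frac{\mu s}{\lambda(1-s)}$, and $G$ is the square of a function vanishing at $\lambda$. Hence

$$
F_c(\lambda)=F_c'(\lambda)=0. \tag{2}
$$

Expanding the logarithms and the square gives

$$
F_c(s)=s\ln s+(1-s)\ln(1-s)+c\sqrt{\frac{s(1-s)}{\lambda\mu}}+sF_c(1)+(1-s)F_c(0), \tag{3}
$$

where

$$
F_c(1)=\ln\frac1\lambda-\frac{c}{2\lambda},\qquad F_c(0)=\ln\frac1\mu-\frac{c}{2\mu}. \tag{4}
$$

Since the second derivative of $\sqrt{s(1-s)}$ is $-\frac14(s(1-s))^{-3/2}$, it follows from (3) that

$$
F_c''(s)=\frac1{s(1-s)}\left(1-\frac{c}{w(s)}\right),\qquad w(s)=4\sqrt{\lambda\mu\,s(1-s)}. \tag{5}
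$$

The function $w$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$, with $w(0)=0$ and $w(\lambda)=4\lambda\mu$. Let $\alpha$ be the largest point of $[0,1/2]$ with $w(\alpha)\le c$. By (5), $F_c$ is concave on $[0,\alpha]$ and on $[1-\alpha,1]$. It is convex on $[\alpha,1-\alpha]$, which may be a single point.

**Lower bound.** Take $c=L$. By (1), $c\le w(\lambda)$, so $\lambda\in[\alpha,1-\alpha]$. A convex function lies above its tangents, so (2) gives $F_L\ge0$ on $[\alpha,1-\alpha]$. By (4) and the definition of $L$, we also have $F_L(0)\ge0$ and $F_L(1)\ge0$. Thus $F_L$ is non-negative at both ends of each outer interval. A concave function lies above its chords, so $F_L\ge0$ on these intervals as well.

**Upper bound.** Take $c=U$. By (1), $c\ge w(\lambda)$, so $\lambda\in[0,\alpha]$. A concave function lies below its tangents, so (2) gives $F_U\le0$ on $[0,\alpha]$. By (4) and the definition of $U$,

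$$
F_U(1)-F_U(0)=\ln\frac\mu\lambda-U\,\frac{\mu-\lambda}{2\lambda\mu}=0 .
$$

Hence (3) shows that $F_U(s)=F_U(1-s)$, and so $F_U\le0$ on $[1-\alpha,1]$. Thus $F_U$ is non-positive at both ends of the middle interval. A convex function lies below its chords, so $F_U\le0$ on this interval as well. ∎

## Appendix B: Proof of Theorem 1

Points with $M(i)=0$ contribute to neither divergence. At every other point, set $s_i=\lambda P(i)/M(i)\in[0,1]$, so that $P(i)=M(i)s_i/\lambda$ and $Q(i)=M(i)(1-s_i)/\mu$. Substituting into the definitions gives

$$
D^\lambda_{\mathrm{GJS}}(P\parallel Q)=\sum_i M(i)K(s_i),\qquad H^2(P,Q)=\sum_i M(i)G(s_i). \tag{6}
$$

The theorem follows by applying Lemma 1 to each term. ∎

## Appendix C: Proof of Proposition 1

By Theorem 1, it suffices to approach $L$ and $U$. Fix $s\in[0,1]$ with $s\ne\lambda$. For small $\varepsilon>0$, let $P$ and $Q$ be supported on the same two points, and give the first point masses $\varepsilon s/\lambda$ and $\varepsilon(1-s)/\mu$, respectively.

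Then $M=(\varepsilon,1-\varepsilon)$, and the two posteriors are $s$ and $(\lambda-\varepsilon s)/(1-\varepsilon)=\lambda+O(\varepsilon)$. Both $K$ and $G$ have a double zero at $\lambda$, so the second point contributes $O(\varepsilon^2)$ to each sum in (6). The ratio of the divergences therefore tends to $K(s)/G(s)$ as $\varepsilon\to0$.

By (4), one of $K(0)/G(0)$ and $K(1)/G(1)$ equals $L$. If $\lambda\ne1/2$, then $F_U(\mu)=F_U(\lambda)=0$, so $K(\mu)/G(\mu)=U$. If $\lambda=1/2$, then $K(s)/G(s)\to K''(\lambda)/G''(\lambda)=w(\lambda)=1=U$ as $s\to\lambda$. ∎

## Appendix D: Proof of Theorem 2

Let $u=\|\sqrt P-\sqrt Q\|_2/R_1$, so that $u^2=L\,H^2(P,Q)/R$. The collision probability of $P$ and $Q$ is $p(u)$, with $p(0)=1$. By Theorem 1, $D^\lambda_{\mathrm{GJS}}(P\parallel Q)\le R$ implies $u\le1$, and $D^\lambda_{\mathrm{GJS}}(P\parallel Q)>\gamma^2\frac ULR$ implies $u>\gamma$. The claim follows because $p$ is decreasing. ∎
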